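# Total Positivity, Product Chains and Cutoff for the Gibbs Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a dimension-free cutoff theorem for products of Markov chains on the line whose kernels are totally positive of order two. The factors run simultaneously and independently. They may all be different, and they need not be reversible or have bounded jumps. If each has relaxation time at most $\tau$, then from every starting state within the range of the stationary law the total variation mixing times satisfy
$$\sqrt{t(\epsilon)}-\sqrt{t(1-\epsilon)}\le C\sqrt{\tau\log(1/\epsilon)},\qquad 0<\epsilon\le 1/2,$$
with $C$ universal. One integrable, strictly increasing eigenfunction per factor is enough to bound $\tau$. Thus Peres' product condition implies cutoff for Gibbs samplers built from any number of independent one-parameter conjugate models, and for arbitrary products of birth and death processes. For a single factor, the cutoff has Gaussian shape whenever the time to cross the median has standard deviation much larger than $\tau$. The criterion fails for a two-parameter conjugate family that is not a product.

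## 1 Introduction

### 1.1 Background

How long must a Gibbs sampler run, and how does the answer depend on the starting state and the accuracy? Diaconis, Khare and Saloff-Coste studied this for two-component samplers, first by diagonalization [5] and then by coupling [6]. The second paper rests on two features of the standard one-parameter models. The marginal chain is totally positive, hence stochastically monotone, and it has an explicit increasing eigenfunction. These give upper bounds. Matching lower bounds were found only in some cases, and in the continuous case the general upper bound is in Wasserstein distance.

We show that the same two features determine the dependence on the accuracy, for any number of independent parameters. Once the mixing time is large compared with the relaxation time, it is to first order the same for all accuracies. This is the *cutoff* phenomenon.

The requirement that the mixing time dominate the relaxation time is Peres' *product condition*. Examples of Aldous and Pak show that it does not imply cutoff in general [15, Chapter 18]. It does for birth and death chains, by Diaconis and Saloff-Coste [7] in separation and by Ding, Lubetzky and Peres [9] in total variation. Basu, Hermon and Peres [2] extended this to trees and to a class of reversible chains on an interval with bounded jumps. In high dimension, Salez [17] treated non-negatively curved diffusions. Pedrotti and Salez [16] replace curvature by a Poincaré inequality for the laws along the trajectory.

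The one-dimensional theorems do not pass to products. A product of $N$ chains mixes when its factors are at squared Hellinger distance about $1/N$ from stationarity, and cutoff for the factors says nothing at that scale. Lacoin [13] used a plateau of this height to build products that satisfy the product condition and have no cutoff. Positive results for products [1, 3] require quantitative information on the convergence of the factors, or treat special factors such as two-state chains.

Our main result is that total positivity excludes plateaus at every height. The product condition therefore suffices for all products of totally positive chains.

### 1.2 The basic setup

For $1\le i\le N$, let
$$f^{(i)}_\theta(x)=e^{\theta x-M_i(\theta)}$$
be a natural exponential family on the line with open parameter set. Give it the conjugate prior [8] with density proportional to $e^{n_i(x_i^*\theta-M_i(\theta))}$. Here $n_i>0$, and $x_i^*$ is interior to the convex hull of the support. Take the pairs $(x_i,\theta_i)$ independent.

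The Gibbs sampler draws the vector $\theta$ given the vector $x$, and then a new $x$ given $\theta$. Let $t_x(\epsilon)$ be the number of steps that the $x$-chain, started at $x$, needs to come within $\epsilon$ of stationarity in total variation. We consider starting states for which both closed half-lines at $x_i$ have positive marginal probability, for each $i$.

**Theorem 1.1** *There is a universal constant $C$ such that, if $n_i\ge n_0>0$ for all $i$, then for every such $x$ and every $0<\epsilon\le 1/2$,*
$$\sqrt{t_x(\epsilon)}-\sqrt{t_x(1-\epsilon)}\le C\sqrt{(1+1/n_0)\log(1/\epsilon)}.$$

The bound does not involve $N$, the families or the starting state. With $n_0$ fixed, every sequence of such samplers whose mixing times tend to infinity has a cutoff.

Section 2 states the general theorems. Section 3 studies the time needed to cross the median, and Section 4 uses it to exclude plateaus. Section 5 bounds the relaxation time by an eigenfunction and identifies the shape of the cutoff for one factor. Section 6 contains the proof of Theorem 1.1, further examples and two counterexamples.

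Throughout, $C$ and $c$ denote positive universal constants, which may change from line to line.

## 2 Totally Positive Markov Chains

Let $\pi$ be a probability on a Borel set $\mathcal X\subseteq\mathbb R$. Let $K(x,dy)=k(x,y)\pi(dy)$ be a Markov kernel with $\pi K=\pi$. We call $(K,\pi)$ a *totally positive chain* if
$$k(x,y)k(x',y')\ge k(x,y')k(x',y)\qquad\text{for } x<x',\ y<y', \tag{1}$$
and
$$\pi((-\infty,x])>0,\quad \pi([x,\infty))>0\qquad\text{for all }x\in\mathcal X. \tag{2}$$
We allow $k=\infty$, with $0\cdot\infty=0$. Condition (2) only restricts the starting state, since it can be arranged by deleting a null set.

By the composition formula [11, Chapter 3], the density $k^\ell$ of $K^\ell$ also satisfies (1). Write $A<B$ if every point of $A$ lies below every point of $B$. Integrating (1) gives
$$K^\ell(x,B)\,K^\ell(x',A)\le K^\ell(x,A)\,K^\ell(x',B)\qquad\text{for } x\le x',\ A<B. \tag{3}$$
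In particular $K$ is *monotone*: it preserves nondecreasing functions. Integrating (1) in the first variable shows that its adjoint $K^*$ in $L^2(\pi)$ is monotone too. An *upper set* is a subset of $\mathcal X$ whose indicator is nondecreasing.

The *relaxation time* $\tau$ is the least $\ell\ge1$ for which $K^\ell$ has norm at most $1/e$ on the mean-zero functions in $L^2(\pi)$. For a reversible chain with absolute spectral gap $\gamma$, we have $\tau\le\lceil 1/\gamma\rceil$. Set
$$d_x(\ell)=\|K^\ell_x-\pi\|_{TV},\qquad t_x(\epsilon)=\min\{\ell: d_x(\ell)\le\epsilon\},$$
and, for $\ell\ge1$,
$$\Psi_x(\ell)=\int\Big(\sqrt{k^\ell(x,y)}-1\Big)^2\pi(dy).$$
Both $d_x$ and $\Psi_x$ are nonincreasing. A sequence of chains and starting states has a *cutoff* if $t_x(1-\epsilon)/t_x(\epsilon)\to1$ for each $\epsilon\in(0,1/2)$.

### 2.1 Cutoff for products: main statements

**Theorem 2.1** *Let $(K_i,\pi_i)$, $1\le i\le N$, be totally positive chains with relaxation times at most $\tau<\infty$. For the chain $K_1\otimes\cdots\otimes K_N$, every starting state $x$, and $0<\epsilon\le1/2$,*
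$$\sqrt{t_x(\epsilon)}-\sqrt{t_x(1-\epsilon)}\le C\sqrt{\tau\log(1/\epsilon)}. \tag{4}$$
*Hence any sequence of such chains and starting states with $t_x(1/4)/\tau\to\infty$ has a cutoff, with window $O(\sqrt{\tau\,t_x(1/4)})$.*

This follows from a statement about one factor. Its content is that the decay is *relative*, however small $\Psi_x(\ell)$ already is.

**Theorem 2.2** *Let $(K,\pi)$ be a totally positive chain with relaxation time $\tau<\infty$. Let $\ell\ge1$ and $r\ge1$, and suppose $d_x(\ell)\le1-e^{-r}$. Then*
$$\Psi_x(\ell')\le e^{-r}\,\Psi_x(\ell)\qquad\text{whenever}\quad\sqrt{\ell'}\ge\sqrt\ell+C\sqrt{\tau r}.$$

The next result supplies $\tau$ without assuming reversibility.

**Theorem 2.3** *Let $(K,\pi)$ be a totally positive chain and let $0\le\lambda<1$. Suppose that $\phi\in L^1(\pi)$ is strictly increasing and that $K\phi-\lambda\phi$ is nonincreasing (for instance, constant). Then $\tau\le C/(1-\lambda)$.*

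**Corollary 2.1** *Consider a sequence of products of finite, irreducible, aperiodic, totally positive chains. Let $\lambda$ be the largest modulus of a nontrivial eigenvalue of a factor. Let $t(\epsilon)=\max_xt_x(\epsilon)$, and suppose $t(1/4)\to\infty$. Then there is a worst-case cutoff if and only if $(1-\lambda)\,t(1/4)\to\infty$.*

For one factor we can also describe the transition. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.4** *Let $(K,\pi)$ be a totally positive chain with $\tau<\infty$. Let $a$ be a median of $\pi$ and let $x>a$. Let $\mu_x$ and $\sigma_x^2$ be the mean and variance of the time needed to enter $(-\infty,a]$ from $x$. If $\sigma_x>0$, then*
$$\sup_{\ell\ge0}\left|d_x(\ell)-\Phi\!\left(\frac{\mu_x-\ell}{\sigma_x}\right)\right|\le C\left(\frac{\tau}{\sigma_x}\right)^{1/5}.$$
*The case $x<a$ follows by reflection.*

*Remarks* 1. The order of (4) is optimal. The lazy walk on $\{0,\dots,L\}$ with a fixed downward bias is totally positive and has bounded $\tau$. From $x=L$, both $\mu_x$ and $\sigma_x^2$ are of order $L$. By Theorem 2.4, as $L\to\infty$ the left side of (4) is of order $\sqrt{\log(1/\epsilon)}$ for $\epsilon\le1/4$. For a single reversible chain on a tree, worst-case windows with this dependence on $\epsilon$ are in [2].

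2. By (5) below, the cutoff occurs where $\sum_i\Psi_{x_i}(\ell)$ falls below $1/4$. Locating it is a one-dimensional computation for each factor.

3. Following [9], we use the crossing time of the median. For birth and death chains it is a sum of independent variables, whose mean and variance give the cutoff time and window [4]. That independence is not available here. The Hellinger distance was applied to products in [1, 3, 13].

### 2.2 Proof of Theorem 2.1 and Corollary 2.1

*Proof of Theorem 2.1* The Hellinger affinity between the product chain at time $\ell$ and its stationary law is $\mathcal A(\ell)=\prod_i(1-\Psi_{x_i}(\ell)/2)$. The standard inequalities $1-\mathcal A\le d_x\le\sqrt{2(1-\mathcal A)}$ give
$$1-\exp\Big(-\tfrac12\sum_i\Psi_{x_i}(\ell)\Big)\le d_x(\ell)\le\Big(\sum_i\Psi_{x_i}(\ell)\Big)^{1/2}. \tag{5}$$

Take $\ell=\max(t_x(1-\epsilon),1)$. Then $\sum_i\Psi_{x_i}(\ell)\le2\log(1/\epsilon)$, and each factor is within $1-\epsilon$ of its stationary law. Apply Theorem 2.2 to each factor with $r=4\log(1/\epsilon)$. If $\sqrt{\ell'}\ge\sqrt\ell+C\sqrt{\tau r}$, then
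$$\sum_i\Psi_{x_i}(\ell')\le2\epsilon^4\log(1/\epsilon)\le\epsilon^2.$$
So $d_x(\ell')\le\epsilon$. Rounding errors are absorbed in $C$. □

*Proof of Corollary 2.1* Fix a factor. Put $\lambda'=(1+\lambda)/2$, and let $\phi_0$ be strictly increasing with mean zero. The series $\phi=\sum_{n\ge0}(\lambda')^{-n}K^n\phi_0$ converges and is strictly increasing, and $K\phi-\lambda'\phi=-\lambda'\phi_0$. Theorem 2.3 gives $\tau\le C/(1-\lambda)$. Since (4) passes to the maximum over $x$, the condition is sufficient.

Conversely, $\max_xd_x(\ell)\ge\lambda^\ell/2$ [15, Section 12.2]. If there is a cutoff, this forces $\lambda^{2t(1/4)}\to0$. Together with $t(1/4)\to\infty$, that gives $(1-\lambda)t(1/4)\to\infty$. □

## 3 Crossing the Median

Fix a totally positive chain with $\tau<\infty$, and a median $a$. Let $(X_n)$ be the chain with kernel $P=K^{2\tau}$. On mean-zero functions $P$ has norm at most $e^{-2}<1/6$. Therefore
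$$|\mathbf P_\pi(X_0\in A,\,X_n\in B)-\pi(A)\pi(B)|\le6^{-n}\sqrt{\pi(A)\pi(A^c)\pi(B)\pi(B^c)}. \tag{6}$$
Set
$$U=\{y>a\},\qquad T=\min\{n\ge0:X_n\le a\},\qquad h(x)=\mathbf E_xT,$$
and
$$B_u=\{h\ge u\},\qquad \Delta=h(X_1)-h(X_0).$$
The plan is to use $h$ as a coordinate. In this coordinate the chain falls at unit speed, and total positivity forces its steps to have exponential tails.

**Lemma 3.1**

(a) *We have $\mathbf P_\pi(T>n)\le\frac12(2/3)^n$. The function $h$ is finite and nondecreasing, and it vanishes off $U$. On $U$, $h\ge1$ and $Ph=h-1$.*

(b) *For $x\in U$, $\mathbf E_x\Delta_+\le2$ and $\mathbf E_x\Delta_-\le3$.*

(c) *If $u>0$ and $B_u\ne\emptyset$, there is a $z$ with $u\le h(z)\le u+10$.*

*Proof* The operator $P_U=1_UP1_U$ has norm at most $\pi(U)+1/6\le2/3$. This gives the first bound.

For an upper set $B\subseteq U$, the function $P_U^n1_B(y)=\mathbf P_y(T>n,\,X_n\in B)$ is nondecreasing. Its value at $x\in U$ is therefore at most its $\pi$-average over $[x,\infty)$, which is at most
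$$(2/3)^n\sqrt{\pi(B)/\pi([x,\infty))}.$$
Taking $B=U$ shows that $h$ is finite and nondecreasing. The rest of (a) is the Markov property. Taking $B=[x,\infty)$ gives
$$\mathbf P_x(T>n,\ X_n\ge x)\le(2/3)^n.$$

Let $R$ be the entry time to $(-\infty,x]$. The strong Markov property gives $h(y)\le\mathbf E_yR+h(x)$. So
$$\mathbf E_x\Delta_+\le\sum_{n\ge1}\mathbf P_x(X_1>x,\dots,X_n>x)\le2.$$
Since $\mathbf E_x\Delta=-1$, (b) follows.

For (c), note that $\pi(B_u)>0$ by (2). The average of $P(z,B_u)$ over $z\in B_u$ is at most $2/3$. Choose $z\in B_u$ with $P(z,B_u)\le2/3$. Then $3\ge\mathbf E_z\Delta_-\ge(h(z)-u)/3$. □

**Lemma 3.2** *For $x\in U$ and $t\ge0$,*
$$\mathbf P_x(\Delta\ge t+40)\le\tfrac13\mathbf P_x(\Delta\ge t),\qquad \mathbf P_x(\Delta\le-t-40)\le\tfrac13\mathbf P_x(\Delta\le-t).$$

*Proof* Put $u=h(x)+t$ and $S=B_u\setminus B_{u+40}$. We may assume $B_{u+40}\ne\emptyset$. By Lemma 3.1(c) there is a $z$ with $h(z)\in[u+15,u+25]$, and necessarily $z>x$. Lemma 3.1(b) and Markov's inequality give $P(z,S)\ge2/3$ and $P(z,B_{u+40})\le1/5$. By (3),
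$$P(x,B_{u+40})\le\tfrac3{10}P(x,S).$$

For the second bound put $u=h(x)-t$. We may assume $u\ge40$. Choose $z$ with $h(z)\in[u-25,u-15]$, so that $z\in U$ and $z<x$. Argue in the same way with the sets $\{h\le u-40\}<\{u-40<h\le u\}$. □

Let $\pi^-$ and $\pi^+$ be $\pi$ conditioned on $(-\infty,a]$ and on $[a,\infty)$. Both have density at most $2$, so
$$\|\pi^\pm P^j-\pi\|_{TV}\le 6^{-j}/2.$$
By monotonicity, a chain started at $y\le a$ can be coupled to stay below one started from $\pi^+$.

**Lemma 3.3** *For $x\ge a$, $n\ge0$ and $j\ge1$,*
$$\|P_x^{n+j}-\pi\|_{TV}\le\mathbf P_x(T>n)+2\cdot6^{-j},$$
$$\|P_x^n-\pi\|_{TV}\ge\mathbf P_x(T>n+j)-(2/3)^j.$$

*Proof* By (1), $P_x^{n+j}$ has nondecreasing likelihood ratio with respect to $\pi^-P^{n+j}$. The distance between these two laws is therefore attained on an upper set $B$. Comparing with $\pi^+$ at time $T$ gives
$$P^{n+j}(x,B)\le\mathbf P_x(T>n)+\pi(B)+6^{-j}/2.$$
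Since $\pi^-P^{n+j}$ is within $6^{-j}/2$ of $\pi$, the first bound follows.

For the second, compare the probabilities of $\{X_n,\dots,X_{n+j}\in U\}$ under $\mathbf P_x$ and $\mathbf P_\pi$. □

Under $\mathbf P_x$, the process
$$M_n=h(X_{n\wedge T})+n\wedge T-h(x)$$
is a martingale. By Lemma 3.2 its increments have uniformly exponential conditional tails. The usual exponential moment bound gives, for $n\ge1$ and $u\ge0$,
$$\mathbf P_x(|M_n|\ge u)\le2\exp\big(-c\min(u^2/n,\,u)\big). \tag{7}$$

**Lemma 3.4** *There is a universal $C_1\ge1$ such that, with $\omega(n,r)=C_1(\sqrt{nr}+r)$, the following hold for $r\ge1$.*

(a) $\pi(h\ge C_1r)\le e^{-r}$.

(b) $\mathbf P_x\big(|h(X_n)-(h(x)-n)_+|\ge\omega(n,r)\big)\le e^{-r}$ *for all $x$ and $n$.*

(c) $\|P_x^w-\pi\|_{TV}\le e^{-r}$ *if $x\ge a$ and $w\ge C_1(h(x)+r)$.*

*Proof* By Jensen's inequality and Lemma 3.1(a), $\int e^{h/4}d\pi\le\mathbf E_\pi e^{T/4}\le C$. This gives (a).

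Since $h(X_n)1_{\{T>n\}}=(h(x)-n+M_n)_+$,
$$|h(X_n)-(h(x)-n)_+|\le|M_n|+h(X_n)1_{\{T\le n\}}.$$
Comparison with $\pi^+$ gives $\mathbf P_x(T\le n,\ h(X_n)\ge u)\le2\pi(B_u)\le Ce^{-u/4}$. With (7), this proves (b).

Finally, if $n\ge2h(x)$, then $\mathbf P_x(T>n)\le\mathbf P_x(M_n\ge n/2)\le2e^{-cn}$. Lemma 3.3 now gives (c). □

## 4 Relative Decay of the Hellinger Distance

The $L^2$ contraction removes the bounded part of a density. The difficulty is the part where the density is large, which may have tiny mass and lie far out in the tail. We show that this part sits near the lower edge of its support, and that it disperses soon after it moves past that edge.

In the next two lemmas, fix $x\ge a$, an integer $n\ge\max(h(x),1)$, and $r\ge1$. Write $\mu=P_x^n$. Set
$$D=\lceil C_2(\sqrt{nr}+r)\rceil,$$
where the universal constant $C_2$ is so large that
$$D\ge2\omega(n,r)+20,\qquad D\ge\omega(4D,r). \tag{8}$$

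**Lemma 4.1** *For every $u\ge0$,*
$$\mu(B_{u+D})\le2e^{-r}\mu(B_u\setminus B_{u+D}).$$

*Proof* Put $S=B_u\setminus B_{u+D}$. Suppose that $1\le j\le n$ and that $z$ satisfies
$$|h(z)-j-u-D/2|\le10. \tag{9}$$
By Lemma 3.4(b) and (8), $P^j(z,S)\ge1-e^{-r}$. Then (3) gives
$$P^j(y,B_{u+D})\le2e^{-r}P^j(y,S)\qquad\text{for all }y\le z. \tag{10}$$

If $B_{u+n+D/2}\neq\emptyset$, Lemma 3.1(c) provides a $z$ satisfying (9) with $j=n$. Since $h(z)>n\ge h(x)$, we may take $y=x$ in (10).

Otherwise $h^*=\sup h$ is at most $u+n+D/2$. We may assume $h^*\ge u+D$. Take $j=\lfloor h^*-u-D/2\rfloor$, which lies in $[1,n]$. Every $z$ with $h(z)>h^*-1$ satisfies (9), and every $y$ lies at or below such a $z$. So (10) holds for all $y$. Integrate it against $P^{n-j}(x,dy)$. □

**Lemma 4.2** *Let $\Psi=\Psi_x(2\tau n)$. There is an integer $0\le w\le CD$ such that the density $g$ of $\mu P^w$ satisfies*
$$\int(g-80)_+\,d\pi\le12e^{-r}\Psi.$$

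*Proof* Let $p^j$ be the density of $P^j$. All densities below are evaluated on the set of full measure where, for every $j\ge1$, we have $p^j(x,y)<\infty$ and $\int p^j(x',y)\pi(dx')=1$. Put
$$f(y)=p^n(x,y),\qquad q(y)=\int_{x'\le x}p^n(x',y)\,\pi(dx').$$
The function $q$ is nonincreasing, with values in $[0,1]$. Integrate (1) over $x'\le x$ and over $x'>x$. For $y\le y'$ this gives
$$f(y')\ge q(y')f(y),\qquad f(y)\ge(1-q(y))f(y'). \tag{11}$$

Let $F=\{f>8\}$, and let $\nu$ be the restriction of $\mu$ to $F$. Then $\mu\le8\pi+\nu$. We may assume $F\ne\emptyset$. Since $f\le4(\sqrt f-1)^2$ when $f\ge4$,
$$\nu(\mathcal X)\le\mu(f>4)\le4\Psi. \tag{12}$$

By (6),
$$\int_{[a,\infty)}q\,d\pi\ge\mathbf P_\pi(X_0\le a,\,X_n\ge a)\ge\tfrac5{24}.$$
Integrating the first inequality of (11) over $y'\ge a$ shows that $f\le24/5$ on $(-\infty,a]$. Thus $F\subseteq U$.

*The location of $\nu$.* Define
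$$b=\inf\{h(y): f(y)>8\text{ or }q(y)<1/2\}.$$
On $\{h<b\}$ we have $f\le8$ and $q\ge1/2$.

We claim that $f(y)>4$ whenever $h(y)>b$ and $y$ lies below a point of $F$. If $q(y)<1/2$, this is the second inequality of (11). If $q(y)\ge1/2$, the definition of $b$ and the monotonicity of $q$ give a point of $F$ below $y$, and the first inequality applies.

So if $F$ meets $B_{b+2D}$, then $f>4$ on $B_{b+D}\setminus B_{b+2D}$. Lemma 4.1 and (12) then give
$$\nu(B_{b+2D})\le8e^{-r}\Psi. \tag{13}$$
This bound is trivial if $F$ does not meet $B_{b+2D}$. The rest of $\nu$ is a measure $\nu_1$ of mass at most $4\Psi$, carried by $\{y>a:h(y)<b+2D\}$.

*Case 1: $b\le2D$.* Take $w=\lceil C_1(4D+r)\rceil$. By Lemma 3.4(c), $\nu_1P^w$ is at most $\pi$ plus a measure of mass at most $4e^{-r}\Psi$. With (13), this gives $\int(g-9)_+d\pi\le12e^{-r}\Psi$.

*Case 2: $b>2D$.* Take $w=4D$ and $A=B_{b-D}$, so that $0<\pi(A)\le1/2$. If $h(y)<b+2D$, then $(h(y)-w)_+\le b-2D$. Lemma 3.4(b) and (8) give $P^w(y,A)\le e^{-r}$ for such $y$. Therefore
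$$\int_A(g-8)_+\,d\pi\le\nu P^w(A)\le12e^{-r}\Psi.$$

It remains to show that $g\le80$ off $A$. By Lemma 4.1,
$$\nu(\mathcal X)\le\mu(B_b)\le\mu(A\setminus B_b)\le8\pi(A).$$
Hence $\int_Ag\,d\pi\le16\pi(A)$.

Let $\tilde q$ be defined like $q$, with $n+w$ in place of $n$. Since $q\ge1/2$ off $A$, (6) gives
$$\int_A\tilde q\,d\pi=\int q(y)P^w(y,A)\,\pi(dy)\ge\tfrac12\mathbf P_\pi(X_0\notin A,\,X_w\in A)\ge\tfrac5{24}\pi(A).$$
For $y\notin A$ and $y'\in A$, the first inequality of (11) at time $n+w$ reads $g(y')\ge\tilde q(y')g(y)$. Integrating over $y'\in A$ gives $g(y)\le16\cdot24/5<80$. □

*Proof of Theorem 2.2* By reflection we may assume $x\ge a$. Put $n'=\lceil\ell/(2\tau)\rceil$. Suppose that
$$h(x)-n'>\omega(n',r+1)+C_1(r+1).$$
Then Lemma 3.4(a) and (b), applied to the set $\{h\ge C_1(r+1)\}$, give $d_x(\ell)\ge1-2e^{-r-1}$. This contradicts the hypothesis. Hence there is an integer $n\ge\max(h(x),n')$ with $\sqrt n\le\sqrt{n'}+C\sqrt r$.

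Apply Lemma 4.2 with this $n$. Write $g=g_1+g_2$, where $g_1=\min(g,80)$. Because $\Psi_x$ is nonincreasing,
$$\operatorname{Var}_\pi(g_1)\le\int(g_1-1)^2d\pi\le100\int(\sqrt g-1)^2d\pi\le100\Psi.$$
Also $\int g_2\,d\pi\le12e^{-r}\Psi$.

Run $j=\lceil r\rceil$ more steps of $P$. The density becomes $1+e_1+e_2$, where $e_i=(P^*)^j(g_i-\int g_i\,d\pi)$. These satisfy
$$\|e_1\|_2^2\le100\cdot36^{-j}\Psi,\qquad\|e_2\|_1\le24e^{-r}\Psi.$$
Pointwise,
$$\big(\sqrt{1+e_1+e_2}-1\big)^2\le\min\{(e_1+e_2)^2,\ |e_1+e_2|\}\le4e_1^2+2|e_2|.$$
Therefore
$$\Psi_x\big(2\tau(n+w+j)\big)\le448\,e^{-r}\Psi\le448\,e^{-r}\Psi_x(\ell).$$
Moreover $\sqrt{2\tau(n+w+j)}\le\sqrt\ell+C\sqrt{\tau r}$. Replacing $r$ by $r+7$ removes the factor $448$. □

## 5 Eigenfunctions and the Shape of the Cutoff

### 5.1 Proof of Theorem 2.3

By monotonicity and (2), $K^n|\phi|$ is finite everywhere. By induction, $K^n\phi-\lambda^n\phi$ is nonincreasing. Put $Q=K^L$ with $L=\lceil7/(1-\lambda)\rceil$. Then
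$$Q\phi(x')-Q\phi(x)\le2^{-10}(\phi(x')-\phi(x))\qquad\text{for }x<x'. \tag{14}$$
It suffices to show that $Q$ has norm at most $1-c$ on mean-zero functions.

For an upper set $B$, let
$$J(B)=\int_BQ(x,B^c)\,\pi(dx)=\int_{B^c}Q(x,B)\,\pi(dx).$$
If $B'\subseteq B$, then $J(B')\le J(B)+\pi(B\setminus B')$.

Also $J(B)>0$ whenever $0<\pi(B)<1$. Otherwise $\pi(\cdot\mid B)$ and $\pi(\cdot\mid B^c)$ would both be invariant, and averaging (14) over them would give a contradiction.

*Step 1: if $0<\pi(B)<1$, then $J(B)\ge\min(\pi(B),\pi(B^c))/362$.* Set
$$B_+=\{x'\in B:Q(x',B^c)\le\tfrac1{32}\},\qquad A_-=\{x\notin B:Q(x,B)\le\tfrac1{32}\}.$$
For $x<x'$, the left side of (14) equals
$$\iint_{y<y'}\big[k^L(x,y)k^L(x',y')-k^L(x,y')k^L(x',y)\big]\big(\phi(y')-\phi(y)\big)\,\pi(dy)\pi(dy').$$
The integrand is nonnegative by (1). Restrict the integral to $y\le x$ and $y'\ge x'$. For $x\in A_-$ and $x'\in B_+$ this yields
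$$Q(x,(-\infty,x])\;Q(x',[x',\infty))\le2^{-10}+32^{-2}<16^{-2}.$$
So the first factor is at most $1/16$ throughout $A_-$, or the second is at most $1/16$ throughout $B_+$. By reflection, assume the latter.

We claim that $\pi(B_+)\le10J(B_+)$. Let $E\subseteq B_+$ be an upper set with $\pi(E)>10J(E)$. The points $z\in E$ with $Q(z,E)<3/4$ have mass at most $4J(E)$. Since $J(E)>0$, we can choose $z\in E$ with $Q(z,E)\ge3/4$ such that $E'=[z,\infty)$ satisfies $\pi(E\setminus E')\le5J(E)$.

As $Q(z,E')\le1/16$, (3) gives $Q(x,E')\le Q(x,E)/12$ for $x<z$. Hence
$$J(E')\le\frac{J(E)+\pi(E\setminus E')}{12}\le\frac{J(E)}2.$$
Passing from $E$ to $E'$ thus at least halves $J$ and does not decrease $\pi-10J$. If the claim failed, we could iterate from $B_+$ and intersect. The result would be an upper set with mass in $(0,1)$ and $J=0$, which is impossible.

Finally, $\pi(B\setminus B_+)\le32J(B)$, so $J(B_+)\le33J(B)$. The claim gives $\pi(B)\le362J(B)$.

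*Step 2.* The kernel $S=Q^*Q$ is reversible, monotone and nonnegative as an operator. For an upper set $B$, either $Q1_B\ge1/2$ on $B$ or $Q1_B\le1/2$ on $B^c$. So
$$\langle1_{B^c},S1_B\rangle=\int Q1_B\,(1-Q1_B)\,d\pi\ge J(B)/2.$$

We now run Cheeger's argument [14] on monotone functions. Let $u\in L^2(\pi)$ be monotone, and let $v$ be the positive or negative part of $u$ minus a median of $u$. The level sets of $v$ are half-lines of mass at most $1/2$. For a stationary $S$-step $(Y,Y')$, Step 1 gives
$$c\|v\|_2^2\le\mathbf E|v(Y)^2-v(Y')^2|\le2\|v\|_2\,\big(\mathbf E(v(Y)-v(Y'))^2\big)^{1/2}.$$
Adding the resulting bounds for the two parts gives $\langle u,Su\rangle\le(1-c)\|u\|_2^2$ for monotone $u$ of mean zero.

Apply this to $S^nu$ and let $n\to\infty$. It follows that the spectral measure of $u$ is carried by $[0,1-c]$. Such $u$ span a dense subspace of the mean-zero functions. So $S$ has norm at most $1-c$ there, and the theorem follows. □

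### 5.2 Proof of Theorem 2.4

We use the notation of Section 3. Let $s(y)^2=\operatorname{Var}_yT$, write $s=s(x)$, and suppose for now that $s\ge2$. Put
$$v(y)=\mathbf E_y(\Delta+1)^2\quad(y\in U),\qquad V=\sum_{n<T}v(X_n).$$
Then $M_\infty=T-h(x)$, the variable $V$ is the total conditional variance of $M$, and $\mathbf E_yV=s(y)^2$.

Lemma 3.2 gives $v\le C$ and
$$\mathbf P_y(|\Delta|\ge40(j+1))\le3^{-j}\,\mathbf P_y(|\Delta|\ge40)\le3^{-j}v(y).$$
Hence $\mathbf E_y(\Delta+1)^4\le Cv(y)$.

The Heyde–Brown inequality [10] states that a martingale with increments $\xi_i$, variance $s^2$ and total conditional variance $V$ satisfies
$$\sup_z\Big|\mathbf P\Big(\sum\xi_i\le sz\Big)-\Phi(z)\Big|\le C\Big(s^{-4}\sum\mathbf E\xi_i^4+s^{-4}\operatorname{Var}V\Big)^{1/5}.$$
We will show that $\operatorname{Var}_xV\le Cs^3$. Applying the inequality to $M_n$ and letting $n\to\infty$ then gives
$$\sup_z|\mathbf P_x(T-h(x)\le sz)-\Phi(z)|\le Cs^{-1/5}. \tag{15}$$

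*Step 1: $|s(y')-s(y)|\le C(1+|h(y')-h(y)|)$.* Let $y<y'$, and let $R$ be the time needed to enter $(-\infty,\max(y,a)]$ from $y'$. On $\{R>n\}$ we have $M_n\ge n-(h(y')-h(y))$. So (7) gives
$$\|R\|_2\le C(1+h(y')-h(y)).$$
Write $T_y$ for $T$ under $\mathbf P_y$. In the stochastic order, $T_{y'}$ lies between $T_y$ and the independent sum $T_y+R$. The quantile coupling preserves this order and minimizes $L^2$ distance. Under it, $\|T_{y'}-T_y\|_2\le\|R\|_2$, which proves the claim.

*Step 2.* For $u\ge0$, let $R_u$ be the entry time to $\{h\le u\}$, and put
$$\gamma(u)^2=\mathbf E_x\,s(X_{R_u})^2\le s^2.$$
If $u<h(x)$, Lemma 3.2 applied to the step of entry gives $\mathbf P_x(h(X_{R_u})\le u-40j)\le3^{-j}$. With Step 1,
$$s(y)\le\gamma(u)+C(1+|h(y)-u|)\qquad\text{for all }y\text{ and }0\le u<h(x). \tag{16}$$

Let $H_n=\min_{j\le n}h(X_j)$ and $Y_n=h(X_n)-H_n$. Note that $1\le H_n\le h(x)$ for $n<T$. The measure
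$$\Lambda(\cdot)=\mathbf E_x\sum_{n<T}v(X_n)1_{\{H_n\in\,\cdot\,\}}$$
has mass $s^2$ and distribution function $\gamma^2$. Therefore
$$\mathbf E_x\sum_{n<T}v(X_n)\,\gamma(H_n-1)^2\le(\Lambda\times\Lambda)\{u'<u\}\le s^4/2. \tag{17}$$

*Step 3: $\mathbf E_x\sum_{n<T}Y_n^2\le Cs^2$.* By Lemma 3.2, for a small universal $\theta>0$ and all $y\in U$,
$$\mathbf E_ye^{\theta\Delta}\le1-\theta/2,\qquad\mathbf E_y(e^{\theta\Delta}-1)_+\le C\,\mathbf P_y(\Delta\ge0)\le Cv(y).$$
Let $W_n=(e^{\theta Y_n}-1)1_{\{n<T\}}$ and $\Delta_n=h(X_{n+1})-h(X_n)$. Since $Y_{n+1}=(Y_n+\Delta_n)_+$,
$$W_{n+1}\le W_ne^{\theta\Delta_n}+(e^{\theta\Delta_n}-1)_+1_{\{n<T\}}.$$
Take expectations and sum over $n$, using $W_0=0$. This gives $\sum_n\mathbf E_xW_n\le Cs^2$, and the claim follows.

*Step 4.* Use the Markov property, then (16) with $u=H_n-1$, then (17) and Step 3:
$$\mathbf E_xV^2\le2\,\mathbf E_x\sum_{n<T}v(X_n)s(X_n)^2\le s^4+Cs\,\mathbf E_x\sum_{n<T}v(X_n)(1+Y_n^2)\le s^4+Cs^3.$$
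This proves (15). Lemma 3.3 with $j=\lceil3\log s\rceil$, together with the monotonicity of $d_x$, now gives
$$\sup_\ell\Big|d_x(\ell)-\Phi\Big(\frac{2\tau h(x)-\ell}{2\tau s}\Big)\Big|\le Cs^{-1/5}. \tag{18}$$

Finally, let $T'$ be the entry time of the original chain to $(-\infty,a]$, so that $T'\le2\tau T$. Compare with $\pi^+$ at time $T'$. By Lemma 3.1(a), the probability that the next $j+1$ multiples of $2\tau$ all find the chain in $U$ is at most $(2/3)^j$. Hence $\|2\tau T-T'\|_2\le C\tau$, whatever the value of $s$.

So $\mu_x$ and $\sigma_x$ differ from $2\tau h(x)$ and $2\tau s$ by at most $C\tau$. The theorem follows from (18) when $\sigma_x/\tau$ exceeds a large constant, and it is trivial otherwise. □

## 6 Examples

### 6.1 Exponential and location families

Suppose the likelihood $f_\theta(x)$ is totally positive of order two. Then the $x$-chain of the two-component Gibbs sampler satisfies (1) for any prior, by the proof of [6, Theorem 3.1]. So Theorem 2.1 applies to products of such samplers whenever the factors have spectral gaps. In the following two cases $\tau$ can be bounded explicitly.

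*Proof of Theorem 1.1* Natural exponential families are totally positive. By [6, Proposition 4.1], $x-x_i^*$ is an eigenfunction of the $i$th factor, with eigenvalue $1/(1+n_i)$.

This eigenfunction is integrable. Indeed, $M_i'$ is integrable under the prior [8], and $\mathbf E_\theta|X|-|M_i'(\theta)|$ is bounded because the family is stochastically increasing. Theorem 2.3 gives $\tau\le C(1+1/n_0)$, and Theorem 2.1 finishes the proof. □

*Example (Location families).* Let $X=\theta+\varepsilon$, where $\theta$ and $\varepsilon$ are independent sums of $s$ and $r$ copies of an integrable variable, and $\varepsilon$ has a log-concave density. By [6, Section 5], the $x$-chain is totally positive and has a linear eigenfunction with eigenvalue $s/(r+s)$. So (4) holds for any product of such models, with $\tau$ replaced by $\max_i(1+s_i/r_i)$.

*Example (Geometric/Beta).* Take $N$ independent geometric observations, each with its own $\mathrm{Beta}(\alpha,\beta)$ parameter. Fix $\alpha>1$ and $\beta>0$, and suppose that the marginal mean $\beta/(\alpha-1)$ is not an integer. *Then every sequence of starting vectors with $N+\max_ix_i\to\infty$ has a cutoff.*

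To see this, fix $\ell$ and consider one factor started at $j$. As $j\to\infty$ the posterior concentrates at $0$. So the state after $\ell$ steps tends to infinity in probability, and $d_j(\ell)\to1$. Also $\Psi_j(\ell)>0$ for each $j$, because the mean at time $\ell$ differs from the stationary mean. Hence $\inf_j\Psi_j(\ell)>0$.

These two facts and (5) show that the distance of the product at time $\ell$ tends to $1$. The mixing time therefore diverges, and Theorem 1.1 applies.

### 6.2 Other product chains

*Example (Birth and death processes and diffusions).* Their transition kernels are totally positive, by Karlin and McGregor [12]. Take any number of independent ergodic processes of these kinds, each with spectral gap at least $\gamma>0$. Applying Theorem 2.1 to the kernels at time $1/\gamma$ gives, in continuous time,
$$\sqrt{t_x(\epsilon)}-\sqrt{t_x(1-\epsilon)}\le C\sqrt{\gamma^{-1}\log(1/\epsilon)}.$$
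This extends the criterion of [9] to all products. It also covers the Langevin diffusion for any smooth potential $\sum_iV_i(x_i)$ with a spectral gap, with no convexity assumption.

*Example (Wright–Fisher chains).* The kernel $K(j,\cdot)=\mathrm{Bin}(n,p_j)$, with $0<p_0\le\dots\le p_n<1$, is totally positive and in general not reversible. Corollary 2.1 applies to any number of independent loci, each with its own sequence $(p_j)$.

### 6.3 Two counterexamples

Both examples use Pak's device of rare resets [15, Chapter 18]. Let $K_0$ be the normal $x$-chain $x\mapsto x/2+N(0,3/2)$. Its stationary law is $\pi_0=N(0,2)$, and its norm on mean-zero functions is $1/2$.

*Example (Monotonicity is not enough).* The kernel $(1-1/L)K_0+(1/L)\pi_0$ is reversible and monotone. It has $\tau\le2$ and the increasing eigenfunction $x$. Start it at $2^L$. Until the first reset, its law at time $\ell$ is $N(2^{L-\ell},\,2(1-4^{-\ell}))$. After the reset it is stationary. So as $L\to\infty$,
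$$d_x(\lfloor uL\rfloor)\to\begin{cases}e^{-u},&0<u<1,\\0,&u>1.\end{cases} \tag{19}$$
The product condition holds and there is no cutoff. Total positivity therefore cannot be replaced by the monotonicity used in [6].

*Example (A two-parameter conjugate family).* Let $\theta\sim N(0,1)$ and $p\sim\mathrm{Beta}(1,\beta)$ be independent. Draw $b\sim\mathrm{Bernoulli}(p)$. Draw $x\sim N(\theta,1)$ if $b=1$, and set $x=0$ if $b=0$.

The pair $(x,b)$ follows a natural exponential family, with parameters $\theta$ and $\log\frac p{1-p}-\frac{\theta^2}2$. The prior is conjugate, with prior sample size $1+\beta$.

In the Gibbs sampler, $b$ is a two-state chain with second eigenvalue $1/(2+\beta)$. It moves from $1$ to $0$ with probability $\beta/(2+\beta)$. While $b$ stays at $1$, the coordinate $x$ moves by $K_0$. When $b=0$, the parameter $\theta$ is redrawn from its prior.

Split $L^2$ into the functions of $b$ and the functions $b\,g(x)$ with $\pi_0(g)=0$. On the second space the chain acts as $\frac2{2+\beta}K_0$. So its norm on mean-zero functions is at most $1/2$, and $\tau\le2$.

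Take $\beta=2/L$ and start at $(2^L,1)$. From the state $(0,0)$, the distance to stationarity after $j$ steps is at most $2^{-j}$. So (19) holds again. Theorem 1.1 therefore does not extend from products to all multiparameter conjugate families.
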